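# Dynamic Concave Coverage: Conditionally Optimal Update Times from Martingale Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Many submodular objectives are given explicitly: every element is a subset of $m$ features, and a solution earns $\varphi(j)$ for each feature that it contains $j$ times. We study how fast a good solution with $k$ elements can be maintained under insertions and deletions. We count running time rather than oracle queries.

Our result covers every fixed nondecreasing, concave, Lipschitz and efficiently computable $\varphi$, for both the discrete problem and its fractional relaxation. To each such problem we attach an inequality that compares a sum of $p$ nonnegative random variables with the sum of their conditional expectations. Let $\rho_p$ be its best constant, and let $n$ bound the number of elements present. We give a deterministic $(\rho_p-\epsilon)$-approximation with amortized update time $n^{1/p}\,\mathrm{poly}(k,m,\log n)$. For $p\ge2$, we show that ratio $\rho_p+\epsilon$ is impossible in time $n^{\gamma}\,\mathrm{poly}(k,m)$ for any $\gamma<1/(p-1)$.

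The lower bound assumes a conjecture about *static* data structures, the curse of dimensionality for partial match. In the discrete case it also assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Randomized SETH can replace both assumptions. When each feature counts up to $r$ times, the discrete thresholds tend to $1-(r/(r+1))^r$. This limit is $1/2$ for maximum coverage and is below $1-1/e$ for every $r$.

## 1 Introduction

Submodular functions in applications are often sums of concave functions of feature counts. Examples appear in document summarization [LB11], data subset selection [WIB15], maximum coverage [Fei98], multi-coverage [BFGG20] and committee elections [DMMS20].

In the *concave coverage* problem, each element $e$ of a ground set $V$ has a feature vector $a_e\in\{0,1\}^m$. The goal is to maximize

$$\mathrm{val}(x)=\sum_{u=1}^m\varphi\Big(\sum_{e\in V}x_e\,a_e(u)\Big)\qquad\text{subject to}\qquad\sum_{e\in V}x_e\le k .$$

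We call $\varphi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave, nondecreasing and $1$-Lipschitz, satisfies $\varphi(0)=0<\varphi(1)$, and can be evaluated at $y$ within error $\eta$ in time $\mathrm{poly}(y+1/\eta)$. The problem has two versions, and we attach a function $F$ to each.

- In the **discrete** problem, $x\in\{0,1\}^V$. This is monotone submodular maximization under a cardinality constraint. We take $\varphi$ to be linear between consecutive integers, and we put $F(y)=\mathbf E[\varphi(\mathrm{Poisson}(y))]$.
- In the **fractional** problem, $x\in[0,1]^V$, and we put $F=\varphi$.

Let $\rho_p$ be the largest constant for which

$$\mathbf E\,F\Big(\sum_{\ell=1}^p\mathbf E[z_\ell\mid\mathcal F_\ell]\Big)\ \ge\ \rho_p\cdot\mathbf E\,\varphi\Big(\sum_{\ell=1}^p z_\ell\Big)\tag{1}$$

holds for all filtrations $\mathcal F_1\subseteq\dots\subseteq\mathcal F_p$ and all random variables $z_1,\dots,z_p\ge0$ on finite probability spaces. Our main result is that these constants govern the dynamic problem. The Partial Match Hypothesis is stated in Section 1.1.

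**Theorem 1** *Fix an admissible $\varphi$, one of the two versions, an integer $p\ge1$ and $\epsilon>0$. Let $V$ start empty and never hold more than $n$ elements.*

*(a) A deterministic algorithm maintains a $(\rho_p-\epsilon)$-approximation in amortized update time $n^{1/p}\cdot\mathrm{poly}(k,m,\log n)$. The degree of the polynomial depends on $p$ and $\varphi$.*

*(b) Let $p\ge2$ and $0\le\gamma<1/(p-1)$. Assume the Partial Match Hypothesis, and for the discrete version also assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Then no randomized algorithm maintains an expected $(\rho_p+\epsilon)$-approximation in expected amortized update time $n^{\gamma}\cdot\mathrm{poly}(k,m)$, even against an oblivious adversary. The same conclusion follows from randomized SETH alone.*

Under these assumptions, the optimal exponent of $n$ is exactly $1/p$ for every ratio strictly between $\rho_{p+1}$ and $\rho_p$. Ratios below $\rho_\infty=\lim_p\rho_p$ allow arbitrarily small exponents, and ratios above it do not. The thresholds can often be computed.

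**Corollary 2** *Let $\varphi(y)=\min(r,y)$ for an integer $r\ge1$.*

1. *For the discrete problem, $\rho_\infty=1-(r/(r+1))^r$. This gives $1/2,\ 5/9,\ 37/64,\dots$*
2. *For the fractional problem with $r=1$, which is the coverage linear program, $\rho_p=1-(1-1/p)^p$.*
3. *For the discrete problem with $r=1$, we have $\rho_1=1-1/e$ and $\rho_p=1-\rho_{p-1}e^{1/\rho_{p-1}-2}$. So $\rho_2\approx0.5838$ and $\rho_3\approx0.5619$.*

The static ratio for the first item tends to $1$ as $r$ grows [BFGG20], whereas $\rho_\infty$ stays below $1-1/e$. The second item concerns a problem that is solvable exactly in polynomial time. Under our assumptions, beating $3/4$ for it dynamically already takes almost linear time per update.

The closest results are in the value-oracle model. Monemizadeh [Mon20] and Lattanzi, Mitrović, Norouzi-Fard, Tarnawski and Zadimoghaddam [LMN+20] maintain a $(1/2-\epsilon)$-approximation for any monotone submodular function, with $\mathrm{poly}(k,\log n)$ queries per update. Chen and Peng [CP22] show that ratio $1/2+\epsilon$ needs $n^{\tilde\Omega(\epsilon)}/k^3$ queries and that ratio $0.584$ needs $\Omega(n/k^3)$.

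Monemizadeh argues that time is the resource that matters in the dynamic setting. Query lower bounds do not settle the running time for explicit objectives, because an algorithm can read each element in full and index it however it likes. They also do not say which objectives admit more than $1/2$. Theorem 1 addresses both questions for every admissible $\varphi$.

**Overview of Proof of Theorem 1.** We first show that (1) follows from a deterministic inequality involving $p$ weight functions $w_1,\dots,w_p$. The same argument shows that the worst cases of (1) are sequences with a single nonzero term.

As in [Mon20], the algorithm keeps shrinking pools $V=R_1\supseteq\dots\supseteq R_p$ and rebuilds large pools rarely. Level $\ell$ computes a fractional solution that is locally optimal for the weights $w_\ell$. This solution is spread thinly, so deletions barely affect it. The best-scoring elements pass to the next pool. Summing the deterministic inequality over the features gives the ratio $\rho_p$.

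For the lower bound, we identify the features with the points of the probability space in (1). Each level $\ell<p$ encodes a partial match database and a query. If all queries have matches, the sets of level $\ell$ can produce $z_\ell$. If none has a match, those sets are no more useful than $\mathbf E[z_\ell\mid\mathcal F_\ell]$. An algorithm that beats $\rho_p$ tells these cases apart. A hybrid argument isolates one level, and a snapshot of the algorithm's memory then becomes a static data structure for that level.

### 1.1 Preliminaries

For $x\in\mathbb R_{\ge0}^V$, its *mass* is $|x|=\sum_ex_e$ and its *load* is $\bar x=\sum_ex_ea_e$. Distinct elements may have equal feature vectors.

In both versions $F$ is admissible and $F\le\varphi$, so $\rho_p\le1$. In the discrete case this follows from Jensen's inequality and from $F'(y)=\mathbf E[\varphi(N+1)-\varphi(N)]$, where $N\sim\mathrm{Poisson}(y)$. We always write $F'$ for the right derivative. Thus $F(s)\le F(y)+F'(y)(s-y)$ for all $s,y\ge0$.

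A *single-jump sequence* of length $j$ is given by probabilities $h_1,\dots,h_j\in[0,1]$ with $h_j=1$ and sizes $o_1,\dots,o_j\ge0$. We toss independent coins with biases $h_\ell$ and let $d$ be the index of the first success. Put

$$y_\ell=h_\ell o_\ell,\qquad Y_\ell=y_1+\dots+y_\ell .$$

Take $z_\ell=o_\ell\mathbf 1[d=\ell]$, and let $\mathcal F_\ell$ be generated by the first $\ell-1$ coins. For $j=p$, inequality (1) then reads $\mathbf EF(Y_d)\ge\rho_p\,\mathbf E\varphi(o_d)$.

A query $q\in\{0,1\}^D$ *matches* a database $A\subseteq\{0,1\}^D$ if $\langle q,a\rangle=0$ for some $a\in A$. This is the orthogonal-vectors form of partial match.

**Partial Match Hypothesis.** *For all constants $C,\delta>0$ and all large $N$, there is a database of $N$ vectors of dimension $\lceil\log^{3/2}N\rceil$ with the following property. No table of $N^C$ words lets a universal word RAM decide, for every query, whether it matches, in time $N^{1-\delta}$.*

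This is a concrete form of the long-standing curse-of-dimensionality conjecture; see [Pat11]. *Randomized SETH* states that for each $\delta>0$ there is a width $w$ for which $w$-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)N})$.

### 1.2 Basic primitives

We use two primitives. The first is a Frank–Wolfe iteration [FW56], which also selects the elements to pass on. Throughout, $\eta\le1$ is an accuracy parameter and $c\le 1$ is a cap, with $1/\eta$ and $1/c$ integers.

---

**Balancing**

**Input:** A pool $R$, a budget $b\le k$, a load $Y\in[0,k-b]^m$, a cap $c$, and a piecewise linear $(1/\eta)$-Lipschitz function $w:[0,k]\to[0,1]$.

1. Let $x=0$.
2. Let $\pi(u)=w(Y(u)+\bar x(u))$, and sort $R$ by decreasing score $\langle\pi,a_e\rangle$.
3. Form $x'$ by giving the elements, in this order, mass $c$ each until the total is $b$ or $R$ is exhausted. The last element may get less.
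4. If $\langle\pi,\bar x'-\bar x\rangle>\eta$, replace $x$ by $x+\frac{\eta^2}{k^2m}(x'-x)$ and go to Step 2.

**Output:** The vector $x$ and the support $Z$ of $x'$.

---

**Lemma 3** *Balancing performs $O(k^3m^2/\eta^3)$ iterations. It returns $x\in[0,c]^R$ with $|x|\le b$, and $|Z|\le k/c$. Let $x^*\in[0,1]^R$ have mass at most $b$, and suppose that $c=1$ or that $x^*$ vanishes on $Z$. Then the final $\pi$ satisfies $\langle\pi,\bar x-\bar x^*\rangle\ge-\eta$.*

**Proof:** The potential $\sum_u\int_{Y(u)}^{Y(u)+\bar x(u)}w$ lies in $[0,km]$. A step of length $s=\eta^2/(k^2m)$ raises it by at least $s\eta-s^2k^2m/(2\eta)=\eta^3/(2k^2m)$. This bounds the number of iterations. The bounds on $x$ and $Z$ hold by construction.

For the last claim it suffices to show $\langle\pi,\bar x^*\rangle\le\langle\pi,\bar x'\rangle$. If $c=1$, then $x'$ has the largest score among vectors in $[0,1]^R$ of mass at most $b$. If $x^*\neq0$ vanishes on $Z$, then $x'$ puts mass exactly $b$ on elements that score at least as much as those in the support of $x^*$. $\square$

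The second primitive keeps a small equivalent of a thinly spread vector.

**Lemma 4** *Let $x\in[0,\eta]^R$ have mass at most $k$. While entries of $x$ are set to zero, we can maintain a "sparse copy" of $x$ with the following properties. It lies in $[0,\eta]^R$, is supported within the support of $x$, has the same mass and load, and has at most $k/\eta+m+1$ nonzero entries. Initialization solves $O(|R|)$ linear programs of size polynomial in $k/\eta$, $m$, $\log|R|$ and the bit length of a common denominator of $x$. Each change solves $O(\log(|R|+1))$ of them.*

**Proof:** Put the entries at the leaves of a balanced binary tree. At an inner node, consider the vectors with entries in $[0,\eta]$ that are supported on the union of the children's supports and have the children's total mass and load. They form a nonempty polytope, and we store one of its vertices. A vertex has at most $m+1$ entries strictly between $0$ and $\eta$, and at most $k/\eta$ entries equal to $\eta$. The root holds the sparse copy, and a change affects one path. $\square$

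**Dynamic model.** The algorithm runs on a word RAM and knows $n$, $m$ and $k$. An insertion supplies a new element and its feature vector. A deletion names a present element. After each update the algorithm lists the nonzero entries of its solution. Amortized update time $\tau$ means that any $z$ updates take total time at most $z\tau$.

**Oblivious adversarial model.** In the lower bound, the updates are fixed before the algorithm tosses its coins. We only require the approximation guarantee in expectation at each fixed time.

### 1.3 Related work

For the discrete problem, $\rho_1=\inf_{y>0}F(y)/\varphi(y)$ is the Poisson concavity ratio of Barman, Fawzi and Fermé [BFF21]. They achieve this ratio statically and prove it optimal for sublinear $\varphi$ unless $\mathrm P=\mathrm{NP}$. Lemma 12 adapts the reductions of [Fei98, DMMS20, BFF21].

The nested sets in our hard instance follow Feldman, Norouzi-Fard, Svensson and Zenklusen [FNSZ20], and the depth-first update sequence follows [CP22]. Kapralov, Post and Vondrák [KPV13] combine Feige's instances with a staged construction in the online setting. Lemma 10 builds on the protocol of Aaronson and Wigderson [AW09], as used in distributed PCPs [ARW17].

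SETH-based dynamic lower bounds are known for set cover [AAG+19], and for maximum coverage when the coverage function itself changes [Pen21]. Ko [Ko26] reports that several fine-grained conjectures have recently been refuted and that refutations of ETH have been claimed. This is one reason to base Theorem 1(b) on a data-structure hypothesis as well as on SETH.

Inequality (1) with $F=\varphi$ and constant $1/2$ is due to Burkholder [Bur73]. Deriving martingale inequalities from deterministic ones is an established technique [ABP+13], with a counterpart in online learning [RS17]. Weight functions adapted to a concave objective appear in online matching [DJ12]. Feng and Niazadeh [FN21] use stage-dependent regularizers to obtain $1-(1-1/p)^p$ for online allocation in $p$ batches.

## 2 Dynamic algorithm with $n^{1/p}\cdot\mathrm{poly}(k,m,\log n)$ amortized update time

We construct the weights and the levels first, and then turn to updates.

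### 2.1 Offline algorithm

**Lemma 5** *Let $\alpha\ge0$, and suppose that $\mathbf EF(Y_d)\ge\alpha\,\mathbf E\varphi(o_d)$ for every single-jump sequence of length $p$. Then there are functions $w_1,\dots,w_p:[0,\infty)\to[0,1]$ such that*

$$F(Y_p)-\alpha\,\varphi\Big(\sum_\ell z_\ell\Big)\ \ge\ \sum_{\ell=1}^pw_\ell(Y_\ell)\,(Y_\ell-Y_{\ell-1}-z_\ell)\tag{2}$$

*for all reals $0=Y_0\le Y_1\le\dots\le Y_p$ and $z_1,\dots,z_p\ge0$. Consequently, $\rho_p$ is the infimum of $\mathbf EF(Y_d)/\mathbf E\varphi(o_d)$ over single-jump sequences of length $p$.*

**Proof:** Write $\psi=\alpha\varphi$. For $1\le j\le p$, let $G_j(Y)$ be the infimum of $\mathbf E[F(Y+Y_d)-\psi(o_d)]$ over single-jump sequences of length $j$. Each $G_j$ is nondecreasing. Also $G_{j+1}\le G_j$, because we may take $h_1=0$. Since $G_p(0)\ge0$, all these functions are finite.

Conditioning on the first coin gives, for $h\in[0,1]$ and $o\ge0$,

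$$G_{j+1}(Y)\le h\,[F(Y+ho)-\psi(o)]+(1-h)\,G_j(Y+ho).\tag{3}$$

We also have $G_j(Y)\le F(Y+o)-\psi(o)$. By concavity, for $X=Y+y$ with $y\ge0$,

$$G_j(Y)\le F(X)+F'(X)(o-y)-\psi(o).\tag{4}$$

For $1\le j<p$, let $v_j(X)$ be the least $v\ge0$ such that

$$G_j(X)\le F(X)-\psi(o)+vo\qquad\text{for all }o\ge0.\tag{5}$$

By (4) with $y=0$, this value exists and $v_j(X)\le F'(X)\le1$. We claim that

$$G_{j+1}(Y)+v_j(X)\,y\le G_j(X)\qquad\text{whenever }X=Y+y,\ y\ge0.\tag{6}$$

This is clear for $y=0$. Otherwise put $v=(G_j(X)-G_{j+1}(Y))/y\ge0$. We must show $v_j(X)\le v$. If $v\ge F'(X)$, we are done. If $v<F'(X)$, we check that $v$ satisfies (5).

- For $o\le y$, inequality (4) gives $G_j(X)=G_{j+1}(Y)+vy\le F(X)+v(o-y)-\psi(o)+vy$.
- For $o>y$, inequality (3) with $h=y/o$ gives $hG_j(X)\le h[F(X)-\psi(o)]+vy$. Divide by $h$.

This proves (6).

Define $w_\ell=v_{p-\ell}$ for $\ell<p$, and $w_p=F'$. Given the reals in (2), write $y_\ell=Y_\ell-Y_{\ell-1}$, $\omega_\ell=w_\ell(Y_\ell)$ and $O=\sum_\ell z_\ell$. Let $i$ minimize $\omega_i$. Then

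$$\sum_{\ell\le i}\omega_\ell y_\ell\le F(Y_i)-\psi(O)+\omega_iO .$$

For $i<p$, this follows by telescoping (6) from $G_p(0)\ge0$ and applying (5). For $i=p$, telescope up to $G_1(Y_{p-1})$ and apply (4).

For $\ell>i$ we have $\omega_\ell y_\ell\le F'(Y_\ell)y_\ell\le F(Y_\ell)-F(Y_{\ell-1})$. Adding these inequalities and using $\omega_iO\le\sum_\ell\omega_\ell z_\ell$ gives (2).

Finally, substitute $Y_\ell=\sum_{j\le\ell}\mathbf E[z_j\mid\mathcal F_j]$ in (2). Since $Y_\ell$ is $\mathcal F_\ell$-measurable, the right side has mean zero. Hence (1) holds with constant $\alpha$. $\square$

For the rest of this section, fix a rational $\alpha\ge0$ with $\rho_p-\epsilon/2\le\alpha\le\rho_p$. Choose $\eta=\Theta(1/(km))$ with $\eta\le\epsilon\,\varphi(1)/(28pkm)$.

**Lemma 6** *In time $\mathrm{poly}(k/\eta)$ we can compute piecewise linear $(1/\eta)$-Lipschitz functions $w_\ell:[0,k]\to[0,1]$ that satisfy (2) up to additive error $9p\eta$ whenever $Y_p\le k$ and $\sum_\ell z_\ell\le k$.*

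**Proof:** Restrict all $Y_\ell$ and $z_\ell$ to multiples of $\eta$. Then (2) is a system of $(k/\eta+1)^{O(p)}$ linear inequalities in the grid values of the $w_\ell$. Evaluate $F$ and $\alpha\varphi$ within $\eta$, and relax each inequality by $2\eta$. The system has a solution with values in $[0,1]$ by Lemma 5. Any such solution satisfies (2) on the grid with error at most $4\eta$. Extend it by linear interpolation.

For arguments off the grid, round each $z_\ell$ down. Replace each $Y_\ell$ by $\hat Y_\ell=\eta\lfloor Y_\ell/\eta+\xi\rfloor$, using one uniform $\xi\in[0,1)$. This preserves the order of the $Y_\ell$, and $\mathbf E\,w_\ell(\hat Y_\ell)=w_\ell(Y_\ell)$. The left side of (2) changes by at most $(p+1)\eta$. Each factor $Y_\ell-Y_{\ell-1}-z_\ell$ changes by at most $3\eta$. Averaging over $\xi$ gives total error at most $(4p+5)\eta\le9p\eta$. $\square$

Let $B=\lceil n^{1/p}\rceil$. Level $\ell$ has period $t_\ell=B^{p-\ell}$. Its cap is $c_\ell=\eta/t_\ell$ for $\ell<p$, and $c_p=1$. A *budget sequence* $\mathbf b=(b_1,\dots,b_\ell)$ consists of nonnegative multiples of $\eta$ with sum at most $k$. There are $\mathrm{poly}(k,m)$ budget sequences of length at most $p$. The empty sequence has load $Y^{\emptyset}=0$.

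The offline algorithm sets $R_1=V$ and runs the following subroutine for $\ell=1,\dots,p$.

---

**Rebuild**

**Input:** A level $\ell$.

1. For every budget sequence $\mathbf b=(\mathbf b',b_\ell)$ of length $\ell$, let $(x^{\mathbf b},Z^{\mathbf b})$ be the output of Balancing$(R_\ell,b_\ell,Y^{\mathbf b'},c_\ell,w_\ell)$. Store $Y^{\mathbf b}=Y^{\mathbf b'}+\bar x^{\mathbf b}$.
2. If $\ell<p$, set $R_{\ell+1}=\bigcup_{\mathbf b}Z^{\mathbf b}$ and initialize a sparse copy of every $x^{\mathbf b}$.

---

**Lemma 7** *Fix a budget sequence $\mathbf b$ of length $p$, and consider the $p$ calls to Balancing made for its prefixes. For each $\ell$, let $x^*_\ell$ satisfy the conditions of Lemma 3 for the $\ell$-th call. Then*
$$\sum_uF(Y^{\mathbf b}(u))\ge\alpha\cdot\mathrm{val}\Big(\sum_\ell x^*_\ell\Big)-10p\eta m .$$

**Proof:** For each feature $u$, apply Lemma 6 to the loads stored for the prefixes, with $z_\ell=\bar x^*_\ell(u)$. Sum over $u$. By Lemma 3, the $\ell$-th term on the right side sums to at least $-\eta$. $\square$

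### 2.2 Insertion

At time $0$ we compute the weights and run the offline algorithm on the empty set. Every later update ends with the subroutine Advance.

---

**Insertion**

**Input:** A new element $e$.

1. Add $e$ to all of $R_1,\dots,R_p$.
2. Invoke Advance.

**Advance**

1. Increase the clock $t$. For $\ell=1,\dots,p$, invoke Rebuild$(\ell)$ if $t_\ell$ divides $t$.
2. For each budget sequence $\mathbf b$ of length $p$, form a candidate. Add $x^{\mathbf b}$ and the sparse copies belonging to the proper nonempty prefixes of $\mathbf b$, and divide by $1+p\eta$.
3. In the discrete problem, apply pipage rounding to each candidate.

**Output:** The best candidate.

---

Candidates have entries at most $1$, mass at most $k$ and support size $\mathrm{poly}(k,m)$. Pipage rounding [AS04, CCPV11] turns such a vector $x$ into a set of at most $k$ elements. The value of this set is at least the expected value of rounding the entries of $x$ independently. The procedure needs polynomially many evaluations of that expectation, and each is a dynamic program for every feature. We evaluate $\varphi$ precisely enough that rounding and selecting the best candidate lose at most $\eta$ in total.

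### 2.3 Deletion

---

**Deletion**

**Input:** A present element $e$.

1. Remove $e$ from all pools.
2. Set its entry to zero in every $x^{\mathbf b}$ and update the sparse copies. Leave the stored loads $Y^{\mathbf b}$ unchanged.
3. Invoke Advance.

---

**Lemma 8** *The amortized update time is $n^{1/p}\cdot\mathrm{poly}(k,m,\log n)$.*

**Proof:** We have $|R_1|\le n\le Bt_1$. A rebuild of level $\ell<p$ leaves $t_\ell\cdot\mathrm{poly}(k,m)$ elements in $R_{\ell+1}$, and at most $t_\ell$ more arrive before the next one. So $|R_\ell|\le Bt_\ell\cdot\mathrm{poly}(k,m)$ for every $\ell$.

Balancing runs for $\mathrm{poly}(k,m)$ iterations with a fixed rational step. Hence each vector it produces has a common denominator of $\mathrm{poly}(k,m,\log n)$ bits. By Lemmas 3 and 4, Rebuild$(\ell)$ takes time $Bt_\ell\cdot\mathrm{poly}(k,m,\log n)$. It runs once every $t_\ell$ updates. All other work takes time $\mathrm{poly}(k,m,\log n)$ per update. $\square$

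**Lemma 9** *After every update, the output has value at least $(\rho_p-\epsilon)\,OPT$.*

**Proof:** We may assume $OPT\ge\varphi(1)$, since otherwise $OPT=0$. When a level is rebuilt, so are all later levels. Hence the pools are nested, and each stored load was computed from the currently stored load of its prefix.

Split an optimal solution into parts $x^*_\ell$, supported on $R_\ell\setminus R_{\ell+1}$ for $\ell<p$ and on $R_p$ for $\ell=p$. Reduce the mass of each part by less than $\eta$, so that it becomes a multiple $b_\ell$ of $\eta$. This loses at most $p\eta m$ in value. Let $\mathbf b=(b_1,\dots,b_p)$.

An element of $R_\ell\setminus R_{\ell+1}$ was in the pool at the last rebuild of level $\ell$, and it belonged to none of the sets $Z$ computed then. Level $p$ has just been rebuilt, with cap $1$. So Lemma 7 applies and gives
$$\sum_uF(Y^{\mathbf b}(u))\ge\alpha\,OPT-11p\eta m .$$

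Deletions have removed mass at most $t_\ell c_\ell=\eta$ from each level $\ell<p$. Division by $1+p\eta$ lowers each load by at most $p\eta k$. The candidate $x$ for $\mathbf b$ therefore satisfies
$$\sum_uF(\bar x(u))\ge\alpha\,OPT-13p\eta km .$$

In the fractional problem the left side is $\mathrm{val}(x)$. In the discrete problem it is at most the expected value of independent rounding. Indeed, a concave $g$ satisfies $g(j)\le g(0)+j(g(1)-g(0))$ for all integers $j\ge0$. Hence $\mathbf Eg(\mathrm{Poisson}(s))\le\mathbf Eg(\mathrm{Bernoulli}(s))$ for $s\in[0,1]$, and we apply this to one element at a time.

So the output has value at least $\alpha\,OPT-14p\eta km\ge(\rho_p-\epsilon)\,OPT$. $\square$

Lemmas 8 and 9 prove Theorem 1(a).

## 3 Lower bound on the amortized update time

Let $p\ge2$, and now let $\alpha=\rho_p+\epsilon$. By Lemma 5 and continuity, there is a single-jump sequence of length $p$ with rational parameters such that

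$$g:=\alpha v^*-\mathbf EF(Y_d)>0,\qquad\text{where }v^*=\mathbf E\varphi(o_d).$$

Fix this sequence and define the constants

$$\Lambda=1+\sum_\ell o_\ell,\quad M=\lceil8\Lambda/g\rceil,\quad Q=(M+1)\Lambda,\quad\lambda_\ell=\mathbf E\big[F'(Y_d)\mathbf 1[d\ge\ell]\big],\quad J_\ell=\lfloor M\lambda_\ell\rfloor+1 .$$

Note that $\sum_\ell y_\ell\lambda_\ell=\mathbf E[F'(Y_d)Y_d]$.

The size parameter is an integer $T\to\infty$. For each $\ell<p$ we will use a database $A_\ell$ of $T^{p-\ell}$ vectors. All vectors are padded with zeros to dimension $D=\lceil\log^{3/2}(T^p)\rceil$.

### 3.1 A coloring gadget

Let $t=\lceil\sqrt D\rceil$, let $\mathbb F$ be a prime field with $D\le|\mathbb F|\le2D$, and let $\kappa=|\mathbb F|^{t+1}$. Then $|\mathbb F|^{O(t)}=T^{o(1)}$.

**Lemma 10** *There are a set $\Omega$, a coloring $\chi_q:\Omega\to\mathbb F$ with equal color classes for each $q\in\{0,1\}^D$, and a family $\mathcal S(a)$ of subsets of $\Omega$ of density $1/\kappa$ for each $a\in\{0,1\}^D$. Each of these objects can be written down in time $T^{o(1)}$, and the following hold.*

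1. *If $\langle q,a\rangle=0$, every color class of $\chi_q$ is a disjoint union of members of $\mathcal S(a)$.*
2. *Otherwise, the color of a uniform point of any member of $\mathcal S(a)$ is within total variation distance $2t/|\mathbb F|=o(1)$ of uniform.*

**Proof:** Arrange $a$ as a $t\times t$ matrix, padded with zeros. Let $P_a:\mathbb F\to\mathbb F^t$ be the polynomial map of degree less than $t$ whose values at $1,\dots,t$ are the rows. Define $P_q$ in the same way. Put

$$\Omega=\mathbb F\times\mathbb F\times\mathbb F^t\times\mathbb F,\qquad\chi_q(r,\tau,v,s)=s-\langle P_q(r),v\rangle .$$

The family $\mathcal S(a)$ has one member for each triple $(\zeta,W,\Phi)$. Here $\zeta\in\mathbb F^t$, $W$ is a polynomial of degree less than $t$, and $\Phi$ is a polynomial of degree less than $2t$ that vanishes on $1,\dots,t$. The member is

$$\{(r,\ \tau,\ \zeta+\tau P_a(r),\ W(r)+\tau\Phi(r)) : r,\tau\in\mathbb F\}.$$

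It has density $1/\kappa$. Its point with parameters $(r,\tau)$ has color

$$W(r)-\langle P_q(r),\zeta\rangle+\tau\big(\Phi(r)-\langle P_q(r),P_a(r)\rangle\big).$$

Suppose $\langle q,a\rangle=0$, and fix a color $c$. We may take $\Phi=\langle P_q,P_a\rangle$ and $W=\langle P_q,\zeta\rangle+c$. As $\zeta$ varies, we get $|\mathbb F|^t$ disjoint sets of color $c$, which fill the class.

Otherwise, some pair of corresponding rows has inner product in $\{1,\dots,t\}$, which is nonzero in $\mathbb F$. So $\Phi-\langle P_q,P_a\rangle$ is a nonzero polynomial with fewer than $2t$ roots. When $r$ is not a root, a uniform $\tau$ gives a uniform color. $\square$

### 3.2 The hard instance

The features are the points of $U=\prod_{\ell=1}^p(\Omega\times[J_\ell])$. We write the $\ell$-th component of $u$ as $(u_\ell,i_\ell)$. For $\ell<p$, fix a set $H_\ell\subseteq\mathbb F$ of size $\lfloor h_\ell|\mathbb F|\rfloor$.

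Given queries $q_1,\dots,q_{p-1}$, let $d(u)$ be the first $\ell<p$ with $\chi_{q_\ell}(u_\ell)\in H_\ell$. If there is none, let $d(u)=p$. For uniform $u$, the law of $d(u)$ is within $o(1)$ of the law of $d$.

Level $\ell$ of the instance is the family $\mathcal V_\ell$. It contains $\lceil o_\ell\rceil$ copies of each set

$$\{u : d(u)\ge\ell,\ u_\ell\in S,\ i_\ell=i\},\qquad i\in[J_\ell].$$

For $\ell<p$, the set $S$ ranges over $\bigcup_{a\in A_\ell}\mathcal S(a)$. For $\ell=p$, it ranges over a fixed partition of $\Omega$ into $\kappa$ equal parts. **The family $\mathcal V_\ell$ depends on the queries only through $q_1,\dots,q_{\ell-1}$.**

The budget is $k=\lfloor\kappa\sum_\ell y_\ell J_\ell\rfloor+1$, so

$$k/\kappa\le M\sum_\ell y_\ell\lambda_\ell+\Lambda\le Q.\tag{7}$$

We call $\mathrm{val}(x)/m$ the *average value* of $x$. Every set has density at most $1/\kappa$. Hence the average load and the average value of a solution never exceed $Q$.

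**Lemma 11** *Let the ground set be $\mathcal V_1\cup\dots\cup\mathcal V_p$, and let $T$ be large.*

1. *If every $q_\ell$ matches $A_\ell$, some fractional solution has average value at least $v^*-o(1)$.*
2. *If no $q_\ell$ matches $A_\ell$, every $x\ge0$ of mass at most $k$ satisfies $\mathbf E_uF(\bar x(u))\le\alpha v^*-3g/4$.*

**Proof:** In the first case, Lemma 10 partitions $\{u:d(u)=\ell\}$ into at most $h_\ell\kappa J_\ell$ sets of $\mathcal V_\ell$. For $\ell=p$ such a partition exists by construction. Give each of these sets total weight $o_\ell$, spread over its copies. The mass is at most $k$, and feature $u$ gets load $o_{d(u)}$.

In the second case, put $\pi(u)=F'(Y_{d(u)})$. The quantity $\pi(u)\mathbf 1[d(u)\ge\ell]$ lies in $[0,1]$ and depends only on the colors of the components, which are independent. By Lemma 10, conditioning on $u_\ell\in S$ changes its mean by $o(1)$. For $\ell=p$ the mean does not change at all. So every $e\in\mathcal V_\ell$ satisfies

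$$\mathbf E_u[\pi(u)a_e(u)]\le\frac{\lambda_\ell+o(1)}{\kappa J_\ell}\le\frac{1/M+o(1)}{\kappa}.$$

By (7), $\mathbf E_u[\pi(u)\bar x(u)]\le\sum_\ell y_\ell\lambda_\ell+g/8+o(1)$. Concavity now gives

$$\mathbf E_uF(\bar x(u))\le\mathbf E_u\big[F(Y_{d(u)})+\pi(u)(\bar x(u)-Y_{d(u)})\big]\le\mathbf EF(Y_d)+g/8+o(1).$$

Since $\mathbf EF(Y_d)=\alpha v^*-g$, the claim follows. $\square$

### 3.3 From fractional to discrete solutions

We use the following form of Label Cover [Fei98, DMMS20]; see also [BFF21]. An instance is a regular $s$-uniform hypergraph with a projection $[L]\to[R]$ for each incident pair of a vertex and an edge. For all $s\ge2$ and $\delta>0$, with $R$ a constant depending on them, it is NP-hard to distinguish two cases:

- Some labeling of the vertices makes all $s$ projected labels equal in every edge.
- Under every labeling, at most a $\delta$ fraction of the edges have two equal projected labels.

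**Lemma 12** *Consider the discrete problem, and fix $\nu\in(0,1)$ and an integer $K_0\ge1$. Given a multiple $K$ of $K_0$ and a family $\mathcal C$ of subsets of density $1/K$ in a set $X$, it is NP-hard to distinguish two cases.*

- *Yes: some $K$ members of $\mathcal C$ partition $X$.*
- *No: for every $\beta\ge0$, every multiset of $\beta K$ members has average value at most $F(\beta)+\nu(1+\beta)$.*

**Proof:** Take $s\ge1+1/\nu$ and $\delta=\nu^7/s^2$. Let $K$ be the number of vertices. We may assume that $K_0$ divides $K$ by taking disjoint copies.

Let $X$ consist of the pairs $(E,f)$, where $E$ is an edge and $f:[R]\to[s]$. There is one set for each vertex $v$ and each label. It contains $(E,f)$ if $v\in E$ and $f$ maps the projected label to the position of $v$ in $E$. By regularity, each set has density $1/K$. A labeling from the first case gives a partition of $X$.

In the second case, fix a multiset of $\beta K$ sets. Let $s\beta_E$ be the number of these sets whose vertex lies in $E$. Then $\beta_E$ is the mean load on the points $(E,f)$, and the $\beta_E$ average to $\beta$. We bound the average value on these points in three cases.

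*Case 1: $\beta_E\ge\nu^{-2}$.* By Jensen's inequality and the Lipschitz property, the value is at most $\varphi(\beta_E)\le F(\beta_E)+\sqrt{\beta_E}\le F(\beta_E)+\nu\beta_E$.

*Case 2: $\beta_E<\nu^{-2}$, and two chosen sets at different vertices of $E$ have the same projected label.* Give each vertex a uniformly random one of its chosen labels, or any label if it has none. Then $E$ has two equal projected labels with probability at least $\nu^4/s^2$. So these edges form a fraction at most $\nu^3$. Together they contribute at most $\nu$.

*Case 3: all other edges.* The load is $\sum_jn_jB_j$, where $n_j$ counts the chosen sets with projected label $j$ and the $B_j$ are independent $\mathrm{Bernoulli}(1/s)$ variables. By concavity, replacing $n_jB_j$ with a sum of $n_j$ independent copies of $B_j$ does not lower the expected value. Each copy is stochastically dominated by $\mathrm{Poisson}(1/(s-1))$. So the value is at most $F(s\beta_E/(s-1))\le F(\beta_E)+\nu\beta_E$.

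Averaging over the edges and using the concavity of $F$ completes the proof. $\square$

Choose $\nu\le g/(4(1+Q))$, and let $K_0$ be a common denominator of the $o_\ell$. For the discrete problem we use the *product instance*. Its features are $U\times X$ and its budget is $kK$. Each element $e$ is replaced by all products $e\times C$ with $C\in\mathcal C$. Average values are still at most $Q$.

Suppose that all queries match and $\mathcal C$ is a Yes instance. Take each set $e$ of total weight $o_\ell$ in the proof of Lemma 11. Replace it by $o_\ell K$ products $e\times C$, where $C$ cycles through the partition of $X$. The resulting loads are $\lfloor o_\ell\rfloor$ or $\lceil o_\ell\rceil$, with mean $o_\ell$. Since $\varphi$ is linear between integers, the average value is at least $v^*-o(1)$.

Suppose that no query matches and $\mathcal C$ is a No instance. Given a solution, let $Kx_e$ be the number of chosen products with first factor $e$. Then $|x|\le k$. Apply Lemma 12 to each fiber $\{u\}\times X$, and then apply Lemma 11. The average value is at most

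$$\mathbf E_uF(\bar x(u))+\nu(1+Q)\le\alpha v^*-g/2 .$$

### 3.4 The update sequence

Suppose that an algorithm $\mathcal A$ contradicts Theorem 1(b), and put $\delta=(1-\gamma(p-1))/3>0$. In the discrete case, let $\mathcal C$ be any input of Lemma 12 whose description has length at most $T^\theta$, for a small constant $\theta>0$.

Take a complete $T$-ary tree of depth $p-1$ with a query at every node except the root. We feed $\mathcal A$ by visiting the root.

---

**Visit**

**Input:** A node of depth $\ell-1$, with queries $q_1,\dots,q_{\ell-1}$ on its path from the root.

1. Insert $\mathcal V_\ell$, or its product version in the discrete case.
2. If $\ell<p$, visit all children in order.
3. If $\ell=p$, estimate the average value of $\mathcal A$'s solution with error less than $g/8$. The leaf *accepts* if the estimate is at least $\alpha v^*-3g/8$.
4. Delete the elements inserted in Step 1.

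---

There are $T^{\ell-1}$ nodes of depth $\ell-1$, and each inserts at most $T^{p-\ell+\theta+o(1)}$ elements. So both $n$ and the number of updates are at most $T^{p-1+\theta+o(1)}$. The budget and the number of features are at most $T^{\theta+o(1)}$. For small enough $\theta$, the whole simulation therefore takes expected time at most

$$T^{(p-1)(1+\gamma)+O(\theta)+o(1)}\le T^{p-2\delta}.\tag{8}$$

Put $\sigma=g/(5Q)$. For large $T$ and any fixed choice of queries, two statements hold.

**(Completeness)** Suppose that all queries on the path to a leaf match, and in the discrete case that $\mathcal C$ is a Yes instance. Then the leaf accepts with probability at least $\sigma$. Indeed, the average value has mean at least $\alpha v^*-o(1)$ and never exceeds $Q$, and any value of at least $\alpha v^*-g/4$ is accepted.

**(Soundness)** Suppose that no query on the path matches, and in the discrete case that $\mathcal C$ is a No instance. Then the leaf rejects.

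The last ingredient is a standard minimax argument, as in the hard-core lemma [Imp95].

**Lemma 13** *Assume the Partial Match Hypothesis, and fix $C,\delta',\sigma'>0$. For all large $N$, there are a database of $N$ vectors of dimension $D'=\lceil\log^{3/2}N\rceil$, a distribution $\mu^1$ on matching queries and a distribution $\mu^0$ on non-matching queries with the following property. Every Boolean function $f$ computable in time $N^{1-\delta'}$ from a table of $N^C$ words satisfies $\mathbf E_{\mu^1}f-\mathbf E_{\mu^0}f\le\sigma'$.*

**Proof:** Take a hard database for the constants $C+1$ and $\delta'/2$. Consider the finite zero-sum game in which one player picks such an $f$, and the other picks a matching $q^1$ and a non-matching $q^0$. The payoff is $f(q^1)-f(q^0)$. If the value is at most $\sigma'$, the marginals of an optimal strategy of the second player are as required.

Otherwise, there is a distribution on functions under which the mean of $f(q^1)$ exceeds that of $f(q^0)$ by more than $\sigma'$, for all such pairs. Sample $O(D'/\sigma'^2)$ functions from it. By Hoeffding's inequality and a union bound, for some sample a threshold on their average decides all $2^{D'}$ queries. This contradicts the hardness of the database. $\square$

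**Proof of Theorem 1(b):** First assume the Partial Match Hypothesis. For each $\ell<p$, apply Lemma 13 with
$$N=T^{p-\ell},\qquad C=p+1,\qquad\delta'=\delta/(2p),\qquad\sigma'=\sigma/(2p).$$
This gives $A_\ell$, $\mu^0_\ell$ and $\mu^1_\ell$. Draw the query at each node of depth $\ell$ independently from $(\mu_\ell^0+\mu_\ell^1)/2$, and choose a uniform leaf.

The *pattern* $b\in\{0,1\}^{p-1}$ records which queries on the path to this leaf match. It is uniformly distributed. Let $P(b)$ be the probability that the leaf accepts, conditioned on pattern $b$.

Let $b^1$ and $b^0$ differ only in position $\ell$, where they equal $1$ and $0$. We claim that

$$P(b^1)-P(b^0)\le\sigma'+o(1).\tag{9}$$

Let $v$ be the node of depth $\ell$ on the chosen path, and let $q$ be its query. Let $\omega$ consist of the leaf, all other queries and the coins of $\mathcal A$. Under both patterns, $\omega$ has the same law and is independent of $q$.

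For fixed $\omega$, define a function $f_\omega(q)$ as follows. Its table holds the state of the simulation just before $v$ is visited. This state does not depend on $q$. The table also holds the databases, $\mathcal C$, the leaf, the other queries and the next $T^p$ random words. On input $q$, we continue the simulation to the chosen leaf and report whether it accepts. We return $0$ instead if the stored part took more than $T^p$ steps, or if the continuation exceeds $T^{p-\ell-\delta}$ steps.

The table has at most $T^{p+1}\le N^C$ words. The running time, including the overhead of simulating memory, is at most $N^{1-\delta'}$. So Lemma 13 applies to every $f_\omega$.

There are $T^\ell$ nodes of depth $\ell$, so by (8) the visit to $v$ takes expected time at most $T^{p-\ell-2\delta}$. Conditioning on a pattern increases expectations by a factor of at most $2^{p-1}$. By Markov's inequality, the two cutoffs are reached with probability $o(1)$. Averaging over $\omega$ proves (9).

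Changing one position at a time gives $P(1,\dots,1)-P(0,\dots,0)\le\sigma/2$ for large $T$. In the fractional case this contradicts completeness and soundness.

In the discrete case, it shows that $P(0,\dots,0)\ge\sigma/2$ for every Yes instance $\mathcal C$. For every No instance, $P(0,\dots,0)=0$. Stopping the simulation after $T^p$ steps lowers the first probability by $o(1)$. The distribution of the queries, the leaf and the coins does not depend on $\mathcal C$.

For inputs of length $L$, take $T=\lceil L^{1/\theta}\rceil$. By a union bound, some $O(L/\sigma)$ samples with pattern $(0,\dots,0)$ have the property that every Yes input of length $L$ is accepted by at least one of them. Hard-wiring these samples gives polynomial-size circuits for the problem of Lemma 12. Thus $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Now assume randomized SETH instead. By sparsification [IPZ01], it suffices to decide a $w$-CNF formula with $N$ variables and $O(N)$ clauses. Add dummy variables so that $p$ divides $N$, split the variables into $p$ equal blocks, and let $T=2^{N/p}$.

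Identify the nodes of depth $\ell$ with the assignments to the first $\ell$ blocks. The query of a node marks the clauses that its assignment does not satisfy. The database $A_\ell$ contains the corresponding vector for each assignment to the remaining blocks. For large $N$ the dimension is at most $D$. A query matches exactly when its assignment extends to a satisfying one. In the discrete case, obtain $\mathcal C$ from the formula itself by Lemma 12. Its size is $\mathrm{poly}(N)$.

If the formula is satisfiable, some leaf accepts with probability at least $\sigma$. Otherwise no leaf accepts. By (8), the expected time is at most $2^{(1-2\delta/p)N}$, and $\delta$ does not depend on $w$. Repetition and truncation then contradict randomized SETH. $\square$

## 4 Computing the thresholds

**Proof of Corollary 2:** By Lemma 5 it suffices to consider single-jump sequences. We may assume $o_\ell\le r$, since lowering a larger size to $r$ does not increase the ratio. For any $\alpha$,

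$$\mathbf EF(Y_d)-\alpha\,\mathbf E\varphi(o_d)=\sum_\ell\mathbf{Pr}[d\ge\ell]\,\big(F(Y_\ell)-F(Y_{\ell-1})-\alpha y_\ell\big).$$

Suppose that this quantity is negative. With the $y_\ell$ fixed, it is affine in each $h_\ell\in[y_\ell/r,1]$ for $\ell<p$. So we can move each of these to an endpoint and keep it negative. Let $j$ be the first index with $h_j=1$. We may then take $o_\ell=r$ for all $\ell<j$.

The quantity is concave in $y_j\in[0,r]$, so we may take $y_j\in\{0,r\}$. If $y_j=0$, then $j>1$ by negativity. In that case, setting $h_{j-1}=1$ with $y_{j-1}$ fixed changes nothing, and we repeat. We end with all sizes equal to $r$. Therefore

$$\rho_p=\min_{h_1,\dots,h_{p-1}}\ \frac1r\,\mathbf EF(rH),\qquad\text{where }H=h_1+\dots+h_d .$$

*Item 1.* Let $\xi$ be exponential with mean $1$, and put $G(x)=\mathbf EF(r(x+\xi))$. Then $G$ is concave and $G'(x)=G(x)-F(rx)$. Hence

$$hF(r(x+h))+(1-h)G(x+h)=G(x+h)-hG'(x+h)\ge G(x).$$

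Backward induction gives $\mathbf EF(rH)\ge G(0)$. If $h_\ell=p^{-1/2}$ for $\ell<p$, then $H$ converges in law to $\xi$ as $p\to\infty$. Since $F$ is bounded and continuous, $\rho_\infty=G(0)/r$. Finally, $\mathbf{Pr}[\mathrm{Poisson}(r\xi)\ge j]=(r/(r+1))^j$. Summing over $j=1,\dots,r$ and dividing by $r$ gives the formula.

*Item 2.* Let $h'_\ell$ be the increments of $\min(1,h_1+\dots+h_\ell)$. They sum to $1$, and $\mathbf E\min(1,H)=1-\prod_\ell(1-h'_\ell)$. By the AM–GM inequality this is at least $1-(1-1/p)^p$. Equality holds when $h_\ell=1/p$ for all $\ell<p$.

*Item 3.* Here $F(y)=1-e^{-y}$, so $1-\rho_p=\max\mathbf Ee^{-H}$ and $\rho_1=1-1/e$. Conditioning on the first coin gives

$$1-\rho_p=\max_{h\in[0,1]}e^{-h}\big(h+(1-h)(1-\rho_{p-1})\big).$$

By Item 1, $\rho_{p-1}\ge1/2$. So the maximizer $h=2-1/\rho_{p-1}$ lies in $[0,1]$, and substituting it gives the recurrence. $\square$

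## Broader Impact

This work is theoretical. It reduces the choice between speed and quality for a concave coverage objective to a scalar inequality. The lower bounds are conditional, and they concern algorithms whose dependence on $k$ and $m$ is polynomial. In our algorithm those polynomials have large degree, so it is not intended as a practical method.
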